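# Lasting knowledge under dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**
A model is revised as observations accumulate, and a revision can exclude cases that were previously described correctly. This article asks what part of a population is covered by the present model and by all of its successors. We consider procedures that select, in a fixed order of preference, the best model containing the sample, and for which at most $c$ "dominant" observations always suffice to reconstruct that model. Observations arrive in random order. After $N$ of them, an unseen member is known to be excluded with probability at most $c/(N+1)$. We show that it is excluded then or at any later time with probability at most $c(c+1)/(2(N+1))$. For each $c\ge3$ this constant is best possible as $N$ grows, already for minimax regression layers. A high-confidence version is given for independent observations. We then prove that, as $c$ grows, the worst case has a sharp transition at $N=c^2/4$. A fixed factor below this size, the probability of staying covered can be exponentially small in $c$. A fixed factor above it, the probability is bounded away from zero for all such procedures and all populations.

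**Keywords** Inductive methods · Dominance · Model revision · Lasting reliability

## 1 Introduction

Inductive conclusions are provisional. A model is built from the available observations, and it is replaced when a new observation contradicts it. The replacement accounts for more of the evidence, but it need not account for more of the world: unobserved cases that the old model described correctly may fall outside the new one. Kuhn (1962) argued that losses of this kind accompany changes of scientific theory. In epistemology, the defeasibility tradition counts a true belief as knowledge only if further truths would not undermine its justification, Lehrer and Paxson (1969).

A framework in which such losses can be measured is provided by Campi (2023). There, a *model* is a set meant to cover a population, and a *procedure* selects the best model that contains the sample. The *complexity* of the procedure is the largest number of observations ever needed to reconstruct its output. For a procedure of complexity $c$, the model built from $N$ observations covers an unseen member with probability at least $1-c/(N+1)$. Campi applies this result to the sequence of models generated by a stream of observations, and reads its convergence to $1$ as increasing corroboration.

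That guarantee concerns the models one at a time, and successive models may exclude different members. Adding the guarantees does not help, because $\sum_n c/(n+1)$ diverges. The questions we address are:

- what part of the population is covered now and remains covered after every revision?
- do procedures in ordinary use suffer the largest possible losses?
- how many observations are needed before any fixed part of the population is guaranteed to stay covered?

The first question is answered by a sharp bound in which $c(c+1)/2$ takes the place of $c$. The second has a positive answer: the worst case is reached by Tchebyshev layers, the regression models of Campi's running example. The third has an answer that the first does not suggest. The bound becomes informative at about $c^2/2$ observations, but the true threshold, for large $c$, is $c^2/4$.

In previous work, the reliability of a single model has been determined with great precision. Calafiore and Campi (2005) and Campi and Garatti (2008) treat convex programs, and Gärtner and Welzl (2001) give a general sampling identity. Campi and Garatti (2023) bound the risk through the observed complexity, Paccagnan and Tirlea (2026) prove that bound tight, and Calafiore (2026) finds exact worst-case tails at the observed complexity for optimization-type rules. These results measure how much a model excludes, but not how the excluded set moves. The same is true of work on monotone learning curves, Bousquet et al. (2022). Hanneke (2016) studies nested sequences of error regions, in which nothing is ever lost, while Toneva et al. (2019) count losses experimentally in neural networks. The closest technique is the backwards analysis of incremental algorithms, Clarkson and Shor (1989) and Seidel (1993), which would give twice our bound (see Remark 1). We know of no earlier determination of the sharp constant or of the threshold.

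Section 2 defines lasting reliability and relates it to complexity. Section 3 presents the threshold, and Sect. 4 interprets the results. All derivations are in Sect. 5.

## 2 Complexity and lasting reliability

### 2.1 Procedures and their revisions

A population consists of $Q$ members, each described by its attributes. Members remain distinct even when their attributes coincide. A model is a subset of the domain of the attributes.

We are given a class of models and a criterion of optimality whose ties are broken in a fixed way. The class is thus totally ordered, and $M\prec M'$ means that $M$ is preferred to $M'$. For a finite sample $S$, the procedure returns the most preferred model $P(S)$ that contains $S$. This model is assumed to exist for every finite $S$.

**Definition 1** (*complexity*, Campi (2023)) A *dominant set* of $S$ is a smallest subset $B\subseteq S$ with $P(B)=P(S)$. Its size is written $c(P,S)$, and $c(P)=\sup_S c(P,S)$. ∗

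Dominant sets need not be unique. Throughout, $c$ is a positive integer.

Let $x_1,\dots,x_Q$ list the population in uniformly random order, and put
$$S_n=\{x_1,\dots,x_n\},\qquad M_n=P(S_n).$$
A member is *lost at time $n$* if it belongs to $M_{n-1}$ but not to $M_n$.

**Example 1** (rectangles) For points in the plane, let $P(S)$ be the smallest axis-parallel rectangle containing $S$. The complexity is $4$. The rectangles only grow, so no member is ever lost. ∗

**Example 2** (Tchebyshev layers) For points $(u,y)\in\mathbb R^d\times\mathbb R$, let $P(S)$ be the layer
$$\{(u,y):|y-\theta_0-\langle\theta,u\rangle|\le w\}$$
that contains $S$ and has the smallest $w\ge0$. Ties are resolved by the smallest Euclidean norm of $(\theta_0,\theta)$. By Helly's theorem the complexity is at most $d+2$, the number of parameters; see Calafiore and Campi (2005).

Take $d=1$. The sample $(0,0),(1,1),(2,0)$ gives the layer $0\le y\le1$, which covers an unseen member at $(3,0.8)$. After $(4,-1)$ is observed, the layer becomes $-u/4\le y\le(5-u)/4$. It is wider than before, yet the member at $(3,0.8)$ is lost. ∗

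### 2.2 Lasting reliability of a procedure

**Definition 2** (*lasting reliability*) For $0\le N\le L<Q$, let
$$R_{N,L}(P)=\mathbb P\{x_{L+1}\in M_n\text{ for all }n=N,\dots,L\}. \qquad *$$

For $L=N$ this is the reliability of Campi (2023). For $L>N$, the test member must also survive every revision up to time $L$.

**Proposition 1** *If $c(P)\le c$, then, for every population and all $0\le N\le L<Q$,*
$$1-R_{N,L}(P)\ \le\ \Delta_{N,L}:=\frac{c}{N+1}+\binom c2\left(\frac1{N+1}-\frac1{L+1}\right).\tag{1}$$
*In particular, whatever the value of $L$,*
$$R_{N,L}(P)\ \ge\ 1-\frac{c(c+1)}{2(N+1)}.\tag{2}$$
∗

The derivation is in Sect. 5.2. By conditioning on the unordered collection of the first $L+1$ observations, the proposition extends to any exchangeable sequence, under the usual measurability assumptions. Letting $L\to\infty$ then gives (2) for an unending stream.

**Remark 1** The model changes at time $n$ with probability at most $c/n$, and backwards analysis bounds by $c^2/(n(n+1))$ the probability that it changes into one that excludes the test member. Summing gives (2) without the factor $2$ in the denominator. The improvement comes from an asymmetry: if one observation is indispensable only in the presence of another, the converse cannot also hold. ∗

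### 2.3 Tchebyshev layers attain the bound

**Proposition 2** *Let $c\ge3$, and let $P$ construct Tchebyshev layers with $d=c-2$. For every integer $m\ge2$ there is a population of $Q=m+m^2+\dots+m^c$ points such that, for all $0\le N\le L<Q$,*
$$1-R_{N,L}(P)\ \ge\ \Delta_{N,L}-2Q^2e^{-(m-1)N/Q},$$
*and (1) is an equality when $N\ge Q-m+2$. Consequently,*
$$\lim_{N\to\infty}\ (N+1)\sup\,\bigl(1-R_{N,L}(P)\bigr)=\frac{c(c+1)}2,$$
*where the supremum is over populations and horizons $L$.* ∗

The derivation is in Sect. 5.3.

**Examples 1 and 2—Cont'd** Campi points out that the planar layer is simpler than the rectangle. Its guaranteed risk is $3/(N+1)$, against $4/(N+1)$. For lasting reliability the ranking is reversed. The rectangle keeps its bound $4/(N+1)$, whereas the worst case for the layer is asymptotic to $6/(N+1)$. ∗

### 2.4 Lasting reliability with high confidence

Proposition 1 averages over streams of observations. A similar guarantee holds for all but a small fraction of individual streams. Suppose that $x_1,x_2,\dots$ are independent with a common distribution, and that the events involved are measurable. Let $W_N$ be the probability mass lying outside $\bigcap_{n\ge N}M_n$. This is the part of the population that is excluded at least once from time $N$ onward.

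**Proposition 3** *If $c(P)\le c$ and the observations are independent and identically distributed, then, for $N\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$W_N\le\frac1N\left(\sqrt{\frac{c(c+1)}2}+(1+\sqrt c)\sqrt{\ln\frac1\beta}\right)^{2}.$$
∗

When $\ln(1/\beta)$ is small compared with $c$, this has the same leading term as (2). The derivation is in Sect. 5.4.

## 3 Beyond the counting of losses: a threshold for lasting knowledge

Bound (2) says nothing until $N$ reaches about $c^2/2$. Proposition 2 does not settle what happens at that scale, because its samples are much larger.

Two behaviors seem plausible. If losses strike at random, a fraction of roughly $\exp(-c^2/(2N))$ should escape them, and there would be no threshold. If a procedure can direct each loss at members not yet affected, the threshold should be $c^2/2$. Neither describes the worst case.

**Proposition 4**

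*(i) For every $\gamma\in(0,1/4)$ there are $b>0$ and $c_0$ with the following property. If $c\ge c_0$ and $N\le\gamma c^2$, then some procedure with $c(P)\le c$, some population and some horizon $L\ge N$ give*
$$R_{N,L}(P)\le e^{-bc}.$$

*(ii) For every $\gamma>1/4$ there are $\delta>0$ and $c_0$ with the following property. If $c\ge c_0$ and $N\ge\gamma c^2$, then every procedure with $c(P)\le c$, every population and every horizon $N\le L<Q$ give*
$$R_{N,L}(P)\ge\delta.$$
∗

The two parts are derived in Sects. 5.5 and 5.6.

For instance, let $c$ be large and $N$ about $c^2/5$. Each model from time $N$ onward has reliability at least about $1-5/c$. Nevertheless, it can be almost certain that an unseen member is excluded by one of them.

The constant $1/4$ comes from a division of labor among the dominant observations. In the procedure of part (i), some number $e$ of them act as a clock that advances at rate $e/n$. At each tick, the other $c-e$ serve to exclude a new portion of the population, of size about $(c-e)/n$. The total swept after time $N$ is about $e(c-e)/N$, which is largest at $e=c/2$.

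Part (ii) shows that losses in excess of this amount depend on accidents in the order of arrival. If the observations are suitably reordered within short windows, the same product $e(c-e)$ limits every procedure. A given member needs such a favorable order in only a few windows, and this happens with probability bounded away from zero.

**Remark 2** The procedure in (i) is built for the purpose, and we do not claim that Tchebyshev layers have the same threshold. The value of $\delta$ obtained in (ii) is very small, so (2) should be used once it is informative. We have not determined the behavior at $\gamma=1/4$, or the exact worst case at a given $\gamma>1/4$. ∗

## 4 Discussion

### 4.1 Interpretation in terms of old evidence

Call an observation *essential* if deleting it alone changes the model. An observation that is inessential today may become essential after a revision, when it is needed to prevent the loss of its own case.

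Equation (3) below shows that losing unseen members and recalling old observations are two descriptions of one phenomenon. Proposition 1 can therefore be read as a statement about archives. However large an archive is, on average at most $c(c+1)/2$ of its observations are essential now or will ever become so. The result does not tell us in advance which ones they are.

### 4.2 Interpretation in the context of conjectures and refutations

Campi (2023) asks whether a simple answer to a complex question can be trusted as much as the answer to a simple question, and finds that the price is modest. For lasting reliability, the simplicity of the present answer gives no guarantee by itself.

Take a population whose members have distinct attributes. Let the most preferred model be a conjecture that omits exactly one member, and let all other subsets of the population follow in order of size. With probability $1-N/Q$ the conjecture survives $N$ tests, and then $c(P,S_N)=0$. Once it is refuted, however, the model shrinks to the sample itself. Hence $R_{N,Q-1}(P)=0$.

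Corroboration in the sense of Popper (1963) thus supports the predictions of the present conjecture. Whether those predictions will be retained depends on the procedure that supplies its successors.

## 5 Derivation of the results

### 5.1 Frequently used symbols and facts

We write $S+x$ and $S-x$ for the addition and deletion of a member. The definition of $P$ gives:

**(F1)** If $S\subseteq T$, then $P(S)\preceq P(T)$, with equality if and only if $T\subseteq P(S)$.

Let $E(S)$ be the set of essential members of $S$. By (F1), $x\in S$ is essential if and only if $x\notin P(S-x)$.

**(F2)** If $S\subseteq T$ and $P(S)=P(T)$, then $E(T)\subseteq E(S)$.

Indeed, $x\in E(T)$ gives $P(S-x)\preceq P(T-x)\prec P(T)=P(S)$, so $x$ belongs to $S$ and is essential there. Taking $S$ to be a dominant set shows that $|E(T)|\le c$ whenever $c(P)\le c$.

For $y\in G$, let $D_G(y)$ be the number of members other than $y$ that are essential in $G$ but not in $G-y$. The next lemma ranks essential members by the model obtained on deleting them, a device used by Matoušek et al. (1996) in their analysis of linear programming.

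**Lemma 1** *If $y\notin E(G)$, then $D_G(y)=0$. The members of $E(G)$ can be listed as $y_1,y_2,\dots$ so that $D_G(y_j)\le j-1$.*

*Proof* The first claim follows from (F2). For the second, choose the list so that $P(G-y_1)\succeq P(G-y_2)\succeq\cdots$. If $x$ is counted in $D_G(y)$, then
$$P(G-y)=P(G-y-x)\preceq P(G-x).$$
The inequality is strict, because $x\in P(G-y)$ and $x\notin P(G-x)$. Hence $x$ precedes $y$ in the list. □

For $1\le a\le b\le Q$, let $J_{a,b}$ be the number of members of $S_a$ that belong to $E(S_n)$ for some $n\in[a,b]$. Moving the test member to the front of the list, and then using symmetry among the first $N+1$ positions, gives
$$1-R_{N,L}(P)=\mathbb P\{x_1\in E(S_n)\text{ for some }n\in[N+1,L+1]\}=\frac{\mathbb E J_{N+1,L+1}}{N+1}.\tag{3}$$

### 5.2 Derivation of Proposition 1

Write $x=x_{L+1}$ and define
$$X=1(x\notin M_N)+\sum_{n=N+1}^{L}1(x\text{ is lost at time }n).$$
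Then $1-R_{N,L}(P)=\mathbb P\{X\ge1\}\le\mathbb EX$.

Put $G_n=S_n+x$. Given $G_N$, the member $x$ is uniform on $G_N$, and $x\notin M_N$ means $x\in E(G_N)$.

For $n>N$, given $G_n$, the pair $(x,x_n)$ is uniform on the $n(n+1)$ ordered pairs of distinct members of $G_n$. A loss at time $n$ means that $x\in E(G_n)$ and $x\notin E(G_n-x_n)$. Therefore
$$\mathbb EX=\frac{\mathbb E|E(G_N)|}{N+1}+\sum_{n=N+1}^L\frac{\mathbb E\sum_{y\in G_n}D_{G_n}(y)}{n(n+1)}.\tag{4}$$
The first numerator is at most $c$. By Lemma 1 the others are at most $\binom c2$. The sum telescopes, and (1) follows. □

### 5.3 Derivation of Proposition 2

The members are indexed by the words of lengths $1,\dots,c$ over the alphabet $\{1,\dots,m\}$. A word $\omega$ *outranks* a word $\sigma$ if $\omega=(\sigma_1,\dots,\sigma_{j-1},s)$ for some $j$ and some $s>\sigma_j$. Prefixes of a word are understood to be nonempty and to include the word itself.

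We first place the members so that the following holds.

**(G)** For every word $\sigma$ of length $c$, there is a unique narrowest layer $\Lambda_\sigma$ containing the $c$ prefixes of $\sigma$. The members outside $\Lambda_\sigma$ are exactly those that outrank $\sigma$.

**Step 1: a triangular system of inequalities.** This step combines the standard lifting to a paraboloid with a triangular arrangement reminiscent of deformed products, Amenta and Ziegler (1999).

Let $k=c-1=d+1$. To each word $\omega$ of length $j\le k$ we attach a point $a_\omega\in\mathbb R^j$, starting with the empty vector for the empty word. For $j<k$, choose $\varepsilon_j>0$ such that $m\varepsilon_j<|a_\omega-a_{\omega'}|^2$ for all distinct words of length $j$. For $\omega$ of length $j$ and a letter $s$, set
$$a_{\omega s}=(a_\omega,\ |a_\omega|^2+\varepsilon_js).$$
Distinct words of equal length receive distinct points, so the recursion can continue. Define also, for $z\in\mathbb R^k$,
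$$g_{\omega s}(z)=z_{j+1}-2\langle a_\omega,(z_1,\dots,z_j)\rangle+|a_\omega|^2-\varepsilon_js.$$
If $\sigma$ has length $k$ and $\sigma'=(\sigma_1,\dots,\sigma_j)$, then
$$g_{\omega s}(a_\sigma)=|a_{\sigma'}-a_\omega|^2+\varepsilon_j(\sigma_{j+1}-s).$$
This is zero when $\omega s$ is a prefix of $\sigma$, negative when $\omega s$ outranks $\sigma$, and positive otherwise.

For nonempty $\omega$, write $g_\omega(z)=\langle\nu_\omega,z\rangle-t_\omega$. The last nonzero coordinate of $\nu_\omega$ equals $1$, and its position is the length of $\omega$. For a sufficiently large $\rho$, two facts follow.

- The vector $\phi=(1,\rho,\dots,\rho^{k-1})$ satisfies $\langle\nu_\omega,\phi\rangle>0$ for all $\omega$.
- For each $\sigma$ of length $k$, the vector $v=(1,\rho^{-1},\dots,\rho^{1-k})$ is a strictly positive combination of the $k$ linearly independent vectors $\nu_\omega$ indexed by the prefixes of $\sigma$. Back substitution gives the $j$-th coefficient as $\rho^{1-j}(1+O(1/\rho))$.

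Identify the hyperplane $\{u:\langle u,\phi\rangle=1\}$ affinely with $\mathbb R^d$, placing the origin at $v/\langle v,\phi\rangle$. Put
$$u_\omega=\frac{\nu_\omega}{\langle\nu_\omega,\phi\rangle},\qquad y_\omega=\frac{t_\omega}{\langle\nu_\omega,\phi\rangle},\qquad f_\sigma(u)=\langle u,a_\sigma\rangle .$$
Each $f_\sigma$ is affine on $\mathbb R^d$, and $f_\sigma(u_\omega)-y_\omega$ has the sign of $g_\omega(a_\sigma)$. The points $u_\omega$ indexed by the prefixes of $\sigma$ form a simplex with the origin in its interior.

**Step 2: $m$ copies.** Since $d\ge1$, we can choose distinct $p_1,\dots,p_m\in\mathbb R^d$. Let $\tau_i(u)=|p_i|^2-2\langle p_i,u\rangle$. For $\eta>0$ define
$$U_{i\omega}=p_i+\eta u_\omega,\qquad Y_{i\omega}=\tau_i(U_{i\omega})+\eta^2y_\omega,\qquad F_{i\sigma}(u)=\tau_i(u)+\eta^2f_\sigma\!\left(\frac{u-p_i}\eta\right).$$
The difference $F_{i\sigma}(U_{i\omega})-Y_{i\omega}$ has the sign of $g_\omega(a_\sigma)$. For $i'\ne i$, the difference $F_{i\sigma}(U_{i'\omega})-Y_{i'\omega}$ tends to $|p_i-p_{i'}|^2$ as $\eta\to0$. Fix $\eta$ so small that all differences of the second kind are positive.

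**Step 3: the layers.** Place the one-letter word $i$ at $(p_i,-i)$, and each longer word $i\omega$ at $(U_{i\omega},\kappa Y_{i\omega})$, where $\kappa>0$. Let $\Lambda_{i\sigma}$ have upper boundary $\kappa F_{i\sigma}$ and a parallel lower boundary through $(p_i,-i)$.

As $\kappa\to0$, these boundaries tend to $y=0$ and $y=-i$. For small $\kappa$, therefore, the members below the layer are exactly the one-letter words $i'>i$. By Step 2, the members above it are exactly the longer words that outrank $i\sigma$. The $c$ prefixes of $i\sigma$ lie on the boundary.

Consider any layer containing these prefixes. Its upper boundary is at least $\kappa F_{i\sigma}$ at the vertices of a simplex having $p_i$ in its interior. It is therefore at least $\kappa F_{i\sigma}$ at $p_i$, with equality only if the two affine functions coincide. Its lower boundary is at most $-i$ at $p_i$. So $\Lambda_{i\sigma}$ is the unique narrowest such layer, which proves (G).

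**Step 4: counting.** A *family* consists of the $m$ one-letter extensions of a word of length less than $c$, the empty word included. There are $Q/m$ families.

If $S$ meets every family, define $\sigma(S)$ letter by letter, each time choosing the largest extension that lies in $S$. Then $S$ contains the prefixes of $\sigma(S)$ and no word that outranks it. By (G), (F1) and (F2), we have $P(S)=\Lambda_{\sigma(S)}$, and only these prefixes can be essential.

Call $S$ *rich* if it has at least two members in every family. Delete from a rich $S$ the prefix $y$ of length $j$. The $j$-th letter of $\sigma(S)$ decreases, so $y$ is essential. The $c-j$ longer prefixes are not prefixes of the new word, so $D_S(y)\ge c-j$. Thus
$$|E(S)|=c,\qquad \sum_yD_S(y)\ge\binom c2 .$$

Let $\pi$ be the probability that $S_N$ is not rich. Supersets of rich sets are rich, so (4) gives $\mathbb EX\ge(1-\pi)\Delta_{N,L}$.

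If $S_N$ is rich, the words $\sigma(S_n)$, $n\ge N$, are lexicographically nondecreasing. The words of length $c$ outranked by a given member form a lexicographic interval. Each member is therefore excluded during at most one interval of time, and $X\le1$. In all cases $X\le Q$. Since $\Delta_{N,L}\le c(c+1)/2\le Q$, we obtain
$$\mathbb P\{X\ge1\}\ \ge\ \mathbb EX-Q\pi\ \ge\ \Delta_{N,L}-2Q\pi .$$

A sample that is not rich misses $m-1$ members of some family. Hence
$$\pi\le\frac Qm\cdot m\left(1-\frac NQ\right)^{m-1}\le Qe^{-(m-1)N/Q},$$
and $\pi=0$ when $Q-N\le m-2$. This proves the first two claims.

For the limit, take $m=\lceil N^{2/(2c-1)}\rceil$ and $L=Q-1$. Then $N/Q\sim m^{-1/2}$. Thus $(N+1)\Delta_{N,L}\to c(c+1)/2$, while $(N+1)Q^2e^{-(m-1)N/Q}\to0$. The matching upper bound is (2). □

### 5.4 Derivation of Proposition 3

Put $\mu=c(c+1)/2$. We first show that, in any finite population and for $z\ge1$,
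$$\mathbb E\,z^{J_{a,b}}\le\exp\Big(\sum_{j=1}^c(z^j-1)\Big)\le\exp\Big(\frac\mu c(z^c-1)\Big).\tag{5}$$

Let $H_n$ consist of the members of $S_n$ that are inessential in $S_n$ but essential in some $S_k$ with $n<k\le b$. Write $K_n=|H_n|$. Then $K_b=0$, $J_{a,b}\le c+K_a$, and
$$K_{n-1}\le K_n-1(x_n\in H_n)+D_{S_n}(x_n).$$
Given $S_n,x_{n+1},\dots,x_b$, the member $x_n$ is uniform on $S_n$.

For $w\ge1$, set $\psi(w)=\sum_{j=1}^c(w^j-w)$ and $\xi=(1-1/w)/n$. By Lemma 1, the conditional mean of $w^{K_{n-1}}$ is at most
$$w^{K_n}\Big(1-K_n\xi+\frac{\psi(w)}{nw}\Big)\le w^{K_n}(1-K_n\xi)\Big(1+\frac{\psi(w)}n\Big)\le\big(w(1-\xi)\big)^{K_n}e^{\psi(w)/n}.$$
The first inequality uses $1-K_n\xi\ge1/w$, and the second uses Bernoulli's inequality.

Let $w_n=1+(z-1)a/n$. For $w=w_{n-1}$ we have $w(1-\xi)=w_n$. Since $\psi$ is convex and $\psi(1)=0$, we also have $\psi(w_{n-1})\le\psi(z)a/(n-1)$ for $n>a$. Iterating from $n=a+1$ to $b$ gives
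$$\mathbb E\,z^{K_a}\le\exp\Big(\psi(z)\sum_{n>a}\frac a{n(n-1)}\Big)=e^{\psi(z)}.$$
Multiplying by $z^c\le e^{c(z-1)}$ proves the first inequality in (5). The second follows from $z^j-1\le(j/c)(z^c-1)$.

For independent observations, (5) holds after conditioning on the unordered collection of the first $b$ of them. By monotone convergence it holds for $J_n:=\lim_{b\to\infty}J_{n,b}$.

Now let
$$\ell=\ln(1/\beta),\qquad \lambda=(\sqrt\mu+\sqrt{c\ell})^2,\qquad \varepsilon=(\sqrt\lambda+\sqrt\ell)^2/N .$$
Thus $\varepsilon$ is the bound in the proposition, and we may assume $\varepsilon<1$. Put $q_n=\mathbb P\{W_n>\varepsilon\}$, and suppose for contradiction that $q_N>\beta$. Since $W_n$ is nonincreasing, $q_n>\beta$ for all $n\le N$.

Fix $1\le n\le N$ and let $t=\mathbb E[J_n\mid W_n>\varepsilon]$. Jensen's inequality gives $\beta z^t\le\mathbb Ez^{J_n}$. If $t>\mu$, take $z^c=t/\mu$ in (5) to obtain
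$$c\ell\ \ge\ t\ln(t/\mu)-t+\mu\ \ge\ (\sqrt t-\sqrt\mu)^2.$$
So $t\le\lambda$ in all cases.

Next we apply to the whole sequence of models a leave-one-out argument that is known for a single model; see Calafiore (2026, Eq. (8)). Delete $x_1$ from the stream, and mark the resulting quantities with a prime. The event that $x_1$ is inessential in every $S_k$, $k\ge n$, is the event that $x_1\in\bigcap_{k\ge n-1}M'_k$. On this event $W_n=W'_{n-1}$. Using symmetry among $x_1,\dots,x_n$ on one side, and the independence of $x_1$ from the primed stream on the other, we get
$$\mathbb E\big[(1-J_n/n)\,1(W_n>\varepsilon)\big]=\mathbb E\big[(1-W_{n-1})\,1(W_{n-1}>\varepsilon)\big].$$
Hence $(1-\lambda/n)q_n\le(1-\varepsilon)q_{n-1}$. For $\lambda/\varepsilon\le n\le N$, this gives $q_n\le e^{-(\varepsilon-\lambda/n)}q_{n-1}$. Therefore
$$-\ln q_N\ge\int_{\lambda/\varepsilon}^N\Big(\varepsilon-\frac\lambda s\Big)ds=\varepsilon N-\lambda-\lambda\ln\frac{\varepsilon N}\lambda\ge(\sqrt{\varepsilon N}-\sqrt\lambda)^2=\ell,$$
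which contradicts $q_N>\beta$. □

### 5.5 Derivation of Proposition 4(i)

Since $R_{N,L}$ is nondecreasing in $N$, it suffices to take $N=\lfloor\gamma c^2\rfloor$. Choose $\theta\in(0,1)$ and an integer $I$ with $\theta^4(1-\theta^I)>4\gamma$. Put
$$k=\lfloor c/2\rfloor,\qquad \bar r=\lfloor\theta(1-\theta)k\rfloor,\qquad t_i=\theta^{i+1}k/N\quad(0\le i\le I).$$
For $1\le i\le I$ and $1\le r\le\bar r$, take an interval $V_{i,r}\subseteq[0,1]$ of length $\theta t_i$. As $c\to\infty$, the total length tends to $\theta^4(1-\theta^I)/(4\gamma)>1$. For large $c$, the intervals can therefore be placed so as to cover $[0,1]$.

**The procedure.** Let the domain $\mathcal X$ be a finite population of points $(u,v)\in[0,1]^2$ with distinct values of $u$. Rank the points by increasing $u$, and give weight $2^{-j}$ to the $j$-th. The weight of a set is the sum of the weights of its members. Write $\mathrm{first}(S)$ for the first $k$ members of $S$, or for $S$ itself if $|S|<k$.

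For $A\subseteq Z\subseteq\mathcal X$ with $|A|\le k$, define an excluded set $\Gamma_Z(A)$. It is $Z\setminus A$ if $|A|<k$. If $|A|=k$, it consists of the members of $Z\setminus A$ that precede the last member of $A$.

Among the sets $A$ with $\Gamma_Z(A)\cap S=\emptyset$, the lightest is $\mathrm{first}(S\cap Z)$. Indeed, this set qualifies. Any qualifying $A$ equals $\mathrm{first}((S\cap Z)\cup A)$, which is the heaviest subset of $(S\cap Z)\cup A$ with at most $k$ members.

Each $A\subseteq\mathcal X$ with $|A|\le k$ selects a block $Z(A)$. Suppose that $|A|=k$, that the largest $u$ in $A$ lies in $(t_i,t_{i-1}]$ for some $1\le i\le I$, and that exactly $r\le\bar r$ members of $A$ have $u>t_i$. Then $Z(A)$ consists of the members with $v\in V_{i,r}$. In all other cases $Z(A)=\emptyset$.

The models are
$$M(A,B)=\mathcal X\setminus\big(\Gamma_{\mathcal X}(A)\cup\Gamma_{Z(A)}(B)\big),\qquad B\subseteq Z(A),\quad |A|,|B|\le k.$$
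They are ordered by increasing weight of $A$, and then of $B$. A set with several representations is ranked by its earliest one. By the preceding observation, $P(S)=M(A,B)$ with $A=\mathrm{first}(S)$ and $B=\mathrm{first}(S\cap Z(A))$. The sample $A\cup B$ gives the same pair, so $c(P)\le2k\le c$.

If the selected block contains fewer than $k$ observations, the model excludes all of its unobserved members.

**The population.** Draw $x_1,x_2,\dots$ independently and uniformly from $[0,1]^2$. Let $T_i$ be the arrival time of the $k$-th point with $u\le t_i$. Put $n_i=\lfloor k/(\sqrt\theta\,t_i)\rfloor$ and $L=n_I$, and let $\mathcal X=\{x_1,\dots,x_{L+1}\}$. Consider the following events, for $1\le i\le I$ and $1\le r\le\bar r$.

1. Fewer than $k$ of the first $N$ points have $u\le t_0$.
2. At least $k$ of the first $n_i$ points have $u\le t_i$.
3. Fewer than $k$ of the first $n_i$ points have $v\in V_{i,r}$.
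4. Among the first $k$ points to arrive with $u\le t_{i-1}$, at least $\bar r$ have $u>t_i$.

The four counts are binomial. Their means are, respectively, $\theta k$, at least $k/\sqrt\theta-1$, at most $\sqrt\theta\,k$, and $(1-\theta)k$. By Chernoff's bound, each event fails with probability exponentially small in $k$. There are $O(k)$ events. For some $b>0$ and all large $c$, they therefore hold together with probability at least $1-e^{-bc}$.

Suppose that they all hold. By 1 and 2, $N<T_0$ and $T_i\le n_i\le L$ for $i\ge1$. For $T_{i-1}\le n<T_i$, the largest $u$ in $\mathrm{first}(S_n)$ lies in $(t_i,t_{i-1}]$. The number of members of $\mathrm{first}(S_n)$ above $t_i$ is $k$ minus the number of observations with $u\le t_i$. By 4 this number starts at $\bar r$ or more, and it descends by unit steps to $1$.

Thus every interval $V_{i,r}$ is selected at some time in $[N,L]$. By 3, its block then holds fewer than $k$ observations. The intervals cover $[0,1]$, so $x_{L+1}$ is excluded at some such time.

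Given $\mathcal X$, the order of arrival is uniform. The average of $R_{N,L}(P)$ over $\mathcal X$ is therefore at most $e^{-bc}$, and some population achieves this bound. □

### 5.6 Derivation of Proposition 4(ii)

We begin with a single window of time. For an integer $m\ge2$, put
$$K=12m^2(m+2)^2,\qquad \delta_m=1/K!.$$

**Lemma 2** *Let $c(P)\le c$, $a\ge2c$, $0\le h\le ma/c$ and $a+h\le Q$. For $x\in S_a$, let $p(x)$ be the conditional probability, given the sets $S_a$ and $S_{a+h}$, that $x\in E(S_n)$ for some $n\in[a,a+h]$. Then*
$$\mathbb E\sum_{x\in S_a}p(x)\le c(m+1),\qquad \mathbb E\,\#\{x\in S_a:p(x)>1-\delta_m\}\le c\Big(\frac m4+3\Big).$$

*Proof* Let $C$ count the times $n\in(a,a+h]$ at which the model changes, that is, at which $x_n\in E(S_n)$. Given $S_n$ and the later observations, such a change has probability at most $c/a$. Hence $\mathbb EC\le m$ and $\mathbb E\,C(C-1)\le m^2$.

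By (F2), the essential set can only shrink between changes, so $J_{a,a+h}\le c(1+C)$. The sum $\Sigma=\sum_xp(x)$ is a conditional expectation of $J_{a,a+h}$. Therefore
$$\mathbb E\Sigma\le c(m+1),\qquad\mathbb E\Sigma^2\le c^2(m+2)^2.\tag{6}$$
This proves the first claim.

*A favorable order.* Let $G=S_{a+h}$, and choose a dominant set $B$ of $G$ by a rule depending only on $G$. Let $y_1,\dots,y_r$ be the members of $B\setminus S_a$ in order of arrival, and let $O$ be the set of the other members of $G\setminus S_a$. Imagine that the $y_j$ arrive before all of $O$, and put
$$T_j=S_a\cup\{y_1,\dots,y_j\},\qquad \mathcal E=\bigcup_{j=0}^rE(T_j).$$
Since $B\subseteq T_r\subseteq G$, we have $P(T_r)=P(G)$.

Let $e_j=|E(T_j)\cap B|$. Then $E(T_j)$ has at most $c-e_j$ members outside $B$. If $y_j\notin E(T_j)$, then $E(T_j)\subseteq E(T_{j-1})$ by (F2). Counting $B$ and $E(T_0)$ separately gives
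$$|\mathcal E|\le2c+\sum_{j=1}^r1\big(y_j\in E(T_j)\big)\,(c-e_j).$$
The set $O$ determines $r$. Given $G$, $O$ and $y_{j+1},\dots,y_r$, the set $T_j$ is known and $y_j$ is uniform on $T_j\cap B$. The $j$-th summand thus has conditional mean
$$\frac{e_j(c-e_j)}{|T_j\cap B|}\le\frac{c^2}{4\,|T_j\cap B|}.$$
Moreover,
$$\sum_{j=1}^r\frac1{|T_j\cap B|}=\sum_{\substack{a<n\le a+h\\ x_n\in B}}\frac1{|S_n\cap B|}.$$
Given $G$ and $S_n$, the member $x_n$ is uniform on $S_n$, so time $n$ contributes at most $1/n$ to the mean of the right-hand side. That mean is at most $h/a\le m/c$. Consequently
$$\mathbb E|\mathcal E|\le2c+\frac{cm}4.\tag{7}$$

*Few observations can interfere.* Let $Z$ be the set of members of $O$ that lie outside some $P(T_j)$. Only indices $j<r$ matter, since $G\subseteq P(T_r)$.

Condition on $G$ and on the list $y_1,\dots,y_r$. The set $S_a\setminus B$ is then a uniform subset of $G\setminus B$ of a known size, which is at least $a-c$. Its complement in $G\setminus B$ is $O$, and each $T_j\cap B$ is fixed.

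If $O$ is nonempty, choose $y$ uniformly from it. Given the set $(S_a\setminus B)+y$, the member $y$ is uniform on that set, and $T_j+y$ is known. Now $y\notin P(T_j)$ means $y\in E(T_j+y)$, which has probability at most $c/(a-c+1)\le2c/a$. The conditional mean of $|Z|$ is therefore at most $rh\cdot2c/a\le2mr$.

Since $\mathbb Er\le ch/a\le m$, we obtain $\mathbb E(r+|Z|)\le3m^2$. Markov's inequality gives
$$\mathbb P\{r+|Z|>K\}\le\frac1{4(m+2)^2}.\tag{8}$$

*Many orders are as good as the favorable one.* Fix an outcome with $r+|Z|\le K$. Consider the orderings of $G\setminus S_a$ in which $y_1,\dots,y_r$ appear in this order and precede every member of $Z$. They form a fraction at least $1/K!$ of all orderings.

In such an ordering, each intermediate sample $T$ satisfies $T_j\subseteq T\subseteq P(T_j)$ for some $j$. By (F1) and (F2), $E(T)\subseteq E(T_j)\subseteq\mathcal E$. Thus $p(x)\le1-\delta_m$ for every $x\in S_a\setminus\mathcal E$.

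For any outcome, at most $2\Sigma$ members have $p(x)>1-\delta_m$, because $\delta_m\le1/2$. Hence
$$\#\{x:p(x)>1-\delta_m\}\le|\mathcal E|+2\Sigma\cdot1(r+|Z|>K).$$
By (6), (8) and the Cauchy–Schwarz inequality, the last term has mean at most $c$. Together with (7), this proves the lemma. □

We now join the windows. Since $\gamma>1/4$, we can choose an integer $m\ge2$, then $c_0\ge8$ and $\zeta>0$, so that
$$\frac1\gamma\Big(\frac m4+3\Big)\Big(\frac1{c_0}+\frac1{m-1}\Big)\le1-2\zeta.\tag{9}$$
Let $c\ge c_0$ and $N\ge\gamma c^2$, so that $N\ge2c$. Define
$$n_0=N+1,\qquad n_{i+1}=\min\{L+1,\ n_i+\lfloor mn_i/c\rfloor\},$$
and let $I\ge1$ be the first positive index with $n_I=L+1$. For $i<I$ we have $n_i\ge n_0(1+(m-1)/c)^i$. Therefore
$$\sum_{i<I}\frac c{n_i}\le\frac1\gamma\Big(\frac1c+\frac1{m-1}\Big).\tag{10}$$

Let $p_i$ be the value $p(x_1)$ of Lemma 2 for the window $[n_i,n_{i+1}]$. Given $x_1$ and the sets $S_{n_0},\dots,S_{n_I}$, the orders of arrival within the windows are independent and uniform. By (3),
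$$R_{N,L}(P)=\mathbb E\prod_{i<I}(1-p_i).$$

Given $S_{n_i}$ and $S_{n_{i+1}}$, the member $x_1$ is uniform on $S_{n_i}$. Lemma 2, (9) and (10) then give
$$\sum_{i<I}\mathbb P\{p_i>1-\delta_m\}\le1-2\zeta,\qquad\mathbb E\sum_{i<I}p_i\le4,$$
where the second bound uses $m+1\le4(m/4+3)$. So, with probability at least $\zeta$, every $p_i$ is at most $1-\delta_m$ and $\sum_ip_i\le4/\zeta$.

For $0\le p\le1-\delta_m$, concavity of the logarithm gives $1-p\ge\delta_m^{\,p/(1-\delta_m)}\ge\delta_m^{\,2p}$. We conclude that
$$R_{N,L}(P)\ge\zeta\,\delta_m^{\,8/\zeta},$$
a positive number that depends only on $\gamma$. □
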